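# When Is a Generic Decision Rule Admissible for Weak GMM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many decision rules are admissible in the limit experiment for weakly identified GMM. We consider continuous, strictly convex losses on compact convex action spaces, and rules whose actions are each optimal under some belief about the parameter. Admissible rules are always either nowhere dense or generic in the sense of Baire category. They are generic for every such loss if and only if each nonempty open set of parameter values contains arbitrarily many points at which the moments have a nonsingular joint covariance matrix. Every rule is then a pointwise limit of Bayes rules. Under stronger rank conditions this remains true with a fixed nonatomic, full-support prior on the structural parameter, and every similar test with convex conditional acceptance regions is a limit of weighted average power-optimal tests. Finally, under rank and irreducibility conditions, a requirement on two-point problems singles out multiples of the continuously updating objective among continuous, even criteria.

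## 1 Introduction

Conventional efficiency arguments fail when a GMM model is weakly identified, so the case for a procedure has to be made in decision-theoretic terms. Andrews and Mikusheva (2022a, henceforth AM) provide the framework. In their limit experiment the researcher observes a Gaussian process whose unknown mean function is zero at the true parameter. A theorem of Brown (1986) implies that, for strictly convex losses, admissible rules in this experiment are pointwise limits of Bayes rules. AM show that the quasi-Bayes rules of Chernozhukov and Hong (2003) are such limits. Related arguments have since been used to motivate other quasi-Bayes procedures (Chernozhukov et al., 2025; Fairall and Glinnan, 2026).

The force of this property depends on how many other rules share it. For the estimation of a normal mean few rules do, and admissible estimators are generalized Bayes and hence analytic (Sacks, 1963; Brown, 1971). This paper shows that the answer in weak GMM can be the opposite one.

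We work with continuous, strictly convex losses on compact convex action spaces, and discard actions that are not optimal under any belief. Our first result is a dichotomy. Either the limits of Bayes rules are nowhere dense, or every rule is such a limit and a Baire-generic rule is exactly admissible. Our main result characterizes the models in which the second case obtains for all losses. The condition, which we call local nondegeneracy, is that every nonempty open set of parameter values contain arbitrarily many points at which the moments are jointly nonsingular. It holds under support and rank conditions in quantile IV, the leading example of AM.

In such models, rules that maximize the GMM objective, or that report the tenth decimal digit of a sample moment, can be approximated arbitrarily well by admissible rules. The reason is that a component of the mean function shared by all points in the support of a prior cancels from the posterior, yet it can move the zeros of the mean function anywhere. For squared error loss on an interval much less nonlinearity is needed. Admissible estimators are nowhere dense in linear IV, but they are generic with a single moment whose covariance function is analytic and has rank three or more.

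We next turn to the independent priors used by AM. Suppose the prior on the structural parameter is nonatomic with full support, and the associated covariance operator is injective. Then varying only the nuisance prior delivers any posterior as a weak limit. For tests the corresponding limits are exactly the similar tests with convex conditional acceptance regions, and a generic such test is admissible.

Thus in locally nondegenerate models, being a limit of Bayes rules is no argument for a procedure. Quasi-Bayes has a stronger property, however: its posterior odds between each pair of parameter values are limits of Bayes odds. Under rank and irreducibility conditions, we show that this property characterizes the continuously updating objective, up to scale and additive constants, among continuous, even criteria.

The closest earlier work is Andrews and Mikusheva (2022b). They show that under a bound on identification strength admissible estimators are uniformly continuous, and they give an example without the bound in which a limit of Bayes rules is a step function. Our results identify the entire set of limits in locally nondegenerate models, and show that some admissible rules there are nowhere continuous. We do not settle the admissibility of any named estimator, as Andrews and Mikusheva (2026) do for two-stage least squares. All of our results concern the limit experiment.

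Section 2 describes the setting and establishes the dichotomy. Section 3 determines which case obtains. Section 4 treats independent priors and tests, and Section 5 characterizes the quasi-likelihood. Proofs are collected in Appendix A.

## 2 Admissibility in the Limit Experiment

### 2.1 Setting

Let $\Theta\subset\mathbb R^p$ be compact, with at least two elements. This is the set that AM denote by $\Theta_0$. We observe an $\mathbb R^k$-valued process $g\sim\mathcal{GP}(m,\Sigma)$ on $\Theta$ with continuous sample paths. The covariance function $\Sigma$ is known and continuous, and $\Sigma(\theta,\theta)$ is nonsingular for all $\theta$. For $\mathcal H$ the reproducing kernel Hilbert space of $\Sigma$, the parameter space is
$$\Gamma=\{(\theta,m)\in\Theta\times\mathcal H: m(\theta)=0\}.$$
Let $V_\theta=\{\Sigma(\cdot,\theta)b:b\in\mathbb R^k\}$, so that $m(\theta)=0$ if and only if $m\perp V_\theta$. The projection onto $V_\theta$ is norm-continuous in $\theta$.

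Write $P_m$ for the distribution of $g$. By the Cameron–Martin formula,
$$\frac{dP_m}{dP_0}(g)=\exp\left\{\langle m,g\rangle-\tfrac12\|m\|^2\right\},\tag{1}$$
where $\langle m,g\rangle$ is linear in $m$, is distributed $N(0,\|m\|^2)$ under $P_0$, and satisfies $\langle m,g+v\rangle=\langle m,g\rangle+\langle m,v\rangle$ for $v\in\mathcal H$. All the $P_m$ have the same null sets, so "almost every" and "in probability" are unambiguous.

We call a loss *regular* if the action space $\mathcal A\subset\mathbb R^d$ is compact and convex, and $L(a,\theta)$ is jointly continuous and strictly convex in $a$. A rule $s$ has risk $\mathbb E_m[L(s(g),\theta)]$. It is admissible if no rule has weakly lower risk on all of $\Gamma$ and strictly lower risk somewhere. By convexity we may ignore randomized rules.

For a distribution $q$ on $\Theta$, let $a(q)$ be the unique minimizer of $\int L(a,\theta)dq(\theta)$. This map is continuous under weak convergence, so its range $\mathcal A^*$ is compact. For the loss $\|a-r(\theta)\|^2$ on the convex hull of $r(\Theta)$, we have $\mathcal A^*=\mathcal A$.

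Let $\mathcal S$ be the set of measurable rules with values in $\mathcal A^*$, identified up to null sets. It is complete under the metric $\mathbb E_0\|s-\tilde s\|$, which metrizes convergence in probability. A property is *generic* if it holds on a dense $G_\delta$ subset. Finally, let $\mathcal B\subset\mathcal S$ be the set of Bayes rules for finitely supported priors on $\Gamma$. Its closure $\overline{\mathcal B}$ is the set of almost-everywhere limits of such rules.

### 2.2 A Dichotomy

We use one result from the literature. For a regular loss, every admissible rule is the almost-everywhere limit of Bayes rules for finitely supported priors (Brown, 1986, Theorem 4A.12; see Theorem 2 of AM and Andrews and Mikusheva, 2022b). Admissible rules therefore lie in $\overline{\mathcal B}$.

**Lemma 1.** *For a regular loss, the Bayes rule for any prior on $\Gamma$ is admissible, and the admissible rules form a $G_\delta$ subset of $\mathcal S$.*

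The set $\mathcal B$ is invariant under translations of the data. This leaves only two possibilities for its size.

**Theorem 1.** *For a regular loss, exactly one of the following holds.*

*(a) $\overline{\mathcal B}=\mathcal S$, and a generic rule in $\mathcal S$ is admissible.*

*(b) $\overline{\mathcal B}$, and hence the set of admissible rules, is nowhere dense in $\mathcal S$.*

## 3 Generic Admissibility

### 3.1 Locally Nondegenerate Models

**Definition 1.** *$\Sigma$ is locally nondegenerate if for every nonempty relatively open $B\subset\Theta$ and every $n$, there exist $\theta_1,\dots,\theta_n\in B$ such that $(g(\theta_1)',\dots,g(\theta_n)')'$ has a nonsingular covariance matrix.*

**Theorem 2.** *The following are equivalent.*

*(i) $\Sigma$ is locally nondegenerate.*

*(ii) For every measurable map $g\mapsto q(\cdot|g)$ into distributions on $\Theta$, there are finitely supported priors on $\Gamma$ whose posteriors for $\theta$ converge weakly to $q(\cdot|g)$ for almost every $g$.*

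*(iii) For every regular loss, $\overline{\mathcal B}=\mathcal S$ and a generic rule is admissible.*

*If these conditions fail, then admissible rules are nowhere dense for the loss $\|a-r(\theta)\|^2$, where $r(\theta)=(\theta',\|\theta\|^2)'$ and $\mathcal A$ is the convex hull of $r(\Theta)$.*

To see why (i) implies (ii), take distinct $w_1,\dots,w_n\in\mathcal H$ and define the Voronoi cells
$$D_i=\left\{g:\ \langle w_i,g\rangle-\tfrac12\|w_i\|^2>\langle w_j,g\rangle-\tfrac12\|w_j\|^2\text{ for all }j\ne i\right\}.$$
Up to a null set these partition the sample space, and the partition can be made arbitrarily fine. Suppose we want the posterior to put probability $q_{il}$ on the point $\theta_{il}$ whenever $g\in D_i$. If the moments at all these points are jointly nonsingular, then for any $K$ some $u\in\mathcal H$ solves the equations $u(\theta_{il})=-Kw_i(\theta_{il})$. The mean function $m_i=u+Kw_i$ is then zero at each $\theta_{il}$. Give $(\theta_{il},m_i)$ prior mass proportional to $q_{il}\exp\{\frac12\|m_i\|^2-\frac K2\|w_i\|^2\}$. By (1) its posterior mass is proportional to
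$$q_{il}\exp\left\{K\left(\langle w_i,g\rangle-\tfrac12\|w_i\|^2\right)\right\},\tag{2}$$
since the common factor $\exp\langle u,g\rangle$ cancels. Letting $K\to\infty$ gives the desired posterior.

The converse takes more work. When (i) fails we isolate a finite-dimensional part of the model, and show that no posterior can switch rapidly among certain parameter values as the corresponding part of the data varies.

**Example: Quantile IV.** Let $\phi(X,\theta)=(\mathbb I\{Y\le(1,W')\theta\}-\tau)Z$ for $\tau\in(0,1)$, and $\Sigma(\theta,\tilde\theta)=\mathbb E[\phi(X,\theta)\phi(X,\tilde\theta)']$. Suppose that under the limiting data distribution $(Y,W)$ has a positive density on $\mathbb R\times O$ for a nonempty open set $O$, and that $\mathbb E[ZZ'|Y,W]$ is almost surely nonsingular.

Let $b$ be a finite $\mathbb R^k$-valued measure on $\Theta$ with $\int\Sigma(\cdot,\theta)b(d\theta)=0$. Then $\int\phi(X,\theta)'b(d\theta)=0$ almost surely, so
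$$b\{\theta:(1,w')\theta\ge y\}=\tau\, b(\Theta)$$
for almost every $(y,w)\in\mathbb R\times O$. Taking $y$ large gives $b(\Theta)=0$. Hence the Fourier transform of $b$ is zero on the line through $(1,w')'$ for almost every $w\in O$. This transform is analytic, so $b=0$.

Applying this to discrete $b$ shows that the moments at distinct points are jointly nonsingular. Thus $\Sigma$ is locally nondegenerate whenever $\Theta$ has no isolated points. $\square$

The next result draws out the implications for performance. Part (b) shows that it does not help to require that a rule also behave like a given full-support Bayes rule as identification becomes strong.

**Corollary 1.** *Suppose $\Sigma$ is locally nondegenerate and the loss is regular. Fix $s\in\mathcal S$, $M<\infty$ and $\varepsilon>0$.*

*(a) There is an admissible Bayes rule $\tilde s$ such that, for all $(\theta,m)\in\Gamma$ with $\|m\|\le M$, we have $\mathbb E_m\|s-\tilde s\|\le\varepsilon$ and the risks of $s$ and $\tilde s$ differ by at most $\varepsilon$.*

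*(b) Given a prior $\Pi^\circ$ with support $\Gamma$, the prior in (a) can be chosen so that the total variation distance between the two posteriors has expectation $O(e^{-Ct})$ under $P_{tm}$ as $t\to\infty$, for every $C$ and every $(\theta,m)\in\Gamma$ with $m\neq0$.*

*(c) If $\mathcal A^*$ has at least two elements, there are admissible rules no version of which is sup-norm continuous at any point of the support of $P_0$.*

The priors in (2) use mean functions with large norm, so there is no conflict with the results of Andrews and Mikusheva (2022b) for bounded identification strength.

**Related Results on Bayes Procedures.** Category arguments in Bayesian theory go back to Freedman (1965), who shows that a generic prior on a countable sample space is inconsistent. Owhadi et al. (2015) show that small changes to a nonparametric prior can move posterior values arbitrarily at a given data set. Here the Gaussian sampling model is fixed, and the posterior is prescribed for almost all data sets at once. The use of exponential weights like (2) to approximate arbitrary functions is familiar from the literature on neural networks (e.g. Calafiore et al., 2020). The new step is to reconcile such weights with the restriction $m(\theta)=0$.

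### 3.2 Estimation of a Scalar Parameter

For a particular loss, admissibility can be generic even though $\mathcal H$ is finite-dimensional.

**Theorem 3.** *Let $\Theta=\mathcal A=[0,1]$ and $L(a,\theta)=(a-\theta)^2$.*

*(a) If $\dim\mathcal H<\infty$ and no nonzero $m\in\mathcal H$ satisfies $m(0)=m(1)=0$, then admissible estimators are nowhere dense.*

*(b) If $k=1$, $\Sigma$ is real analytic on $(0,1)^2$, and $\dim\mathcal H\ge3$, then every estimator is a limit of Bayes estimators and a generic estimator is admissible.*

Consider a single moment with analytic covariance function, where $g(0)$ and $g(1)$ are not perfectly correlated. Part (a) applies if $\dim\mathcal H=2$, so admissibility is generic exactly when $\dim\mathcal H\ge3$. With several moments and finite rank, we do not determine which case of Theorem 1 holds for this loss when the condition in (a) fails.

**Special Case: Linear IV.** Here $g(\theta)=\zeta_0-\theta\zeta_1$ for jointly Gaussian $\zeta_0,\zeta_1\in\mathbb R^k$. Mean functions are affine, so part (a) applies for any number of instruments and any form of heteroskedasticity. By contrast, part (b) applies to the scalar moment $g(\theta)=\zeta_0+\theta\zeta_1+\theta^2\zeta_2$ whenever its three coefficients are jointly nonsingular. $\square$

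## 4 Independent Priors

AM recommend that researchers choose a prior $\pi$ for $\theta$ and combine it with an independent prior on a nuisance parameter. The priors in Section 3 do not take this form. This section shows that imposing it changes little.

**Assumption 1.** *The prior $\pi$ is nonatomic with support $\Theta$, and the operator $b\mapsto\int\Sigma(\cdot,\theta)b(\theta)d\pi(\theta)$ is injective on $L_2(\pi;\mathbb R^k)$.*

The argument in the quantile IV example establishes injectivity for every $\pi$.

We follow the reparameterization of AM. Let $\psi$ have $k$ orthonormal columns in $\mathcal H$, and assume that $\psi(\theta)$ is nonsingular for $\pi$-almost every $\theta$. Set $\xi=\langle\psi,g\rangle$ and $h=g-\psi\xi$. Thus $\xi$ is the statistic $A(g)$ of AM, scaled to have identity variance, and it is independent of $h$.

Let $\mathcal H_\mu$ be the orthogonal complement of the columns of $\psi$. The mean functions with a zero at $\theta$ are $m=\mu+\psi\nu(\theta,\mu)$, for $\mu\in\mathcal H_\mu$ and $\nu(\theta,\mu)=-\psi(\theta)^{-1}\mu(\theta)$. Under a prior $\pi\otimes\Lambda$ on $(\theta,\mu)$, the posterior for $\theta$ is proportional to $\ell^*(\theta)d\pi(\theta)$, where
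$$\ell^*(\theta)=\int\exp\left\{\nu(\theta,\mu)'\xi-\tfrac12\|\nu(\theta,\mu)\|^2\right\}d\Lambda(\mu|h).\tag{3}$$

### 4.1 Posteriors

**Theorem 4.** *Under Assumption 1, for every measurable map $g\mapsto q(\cdot|g)$ into distributions on $\Theta$ there are finitely supported priors $\Lambda_r$ on $\mathcal H_\mu$ such that the posteriors under $\pi\otimes\Lambda_r$ converge weakly to $q(\cdot|g)$ for almost every $g$. Consequently, for a regular loss, every rule in $\mathcal S$ is a limit of Bayes rules for priors of this form.*

Let $Q(\theta)=g(\theta)'\Sigma(\theta,\theta)^{-1}g(\theta)$. AM obtain the posterior proportional to $\exp\{-Q/2\}d\pi$ as a limit. Theorem 4 shows that the posterior proportional to $\exp\{+Q/2\}d\pi$ is also a weak limit of Bayes posteriors, with the same $\pi$.

### 4.2 Tests

To test $H_0:\theta=\theta_0$ at level $\alpha\in(0,1)$, take $\psi=\Sigma(\cdot,\theta_0)\Sigma(\theta_0,\theta_0)^{-1/2}$, so that $\xi\sim N(0,I_k)$ under the null. Let $T=\int\ell^*d\pi$. When $T$ is continuously distributed given $h$, Theorem 4 of AM shows that the similar test maximizing $\pi\otimes\Lambda$-weighted average power (WAP) rejects when $T$ exceeds its conditional $1-\alpha$ null quantile. We call the tests obtained in this way from finitely supported $\Lambda$ the *WAP-optimal tests*.

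Let $\mathcal T$ be the set of nonrandomized tests whose acceptance region in $\xi$ is, for almost every $h$ and up to a null set, a convex set of null probability $1-\alpha$. We give $\mathcal T$ the metric $\mathbb E_0|\varphi-\tilde\varphi|$.

**Theorem 5.** *Suppose Assumption 1 holds and $\Sigma(\theta,\theta_0)$ is nonsingular for $\pi$-almost every $\theta$. Then the closure of the set of WAP-optimal tests is $\mathcal T$. Moreover, a generic test in $\mathcal T$ is admissible among all level-$\alpha$ tests, similar or not.*

Conditional convexity is the classical necessary condition of Matthes and Truax (1967), and Theorem 5 shows that limits of optimal tests satisfy no further restriction. The class $\mathcal T$ contains the S test of Stock and Wright (2000). It also contains the one-sided test based on $e(h)'\xi$, for any measurable choice of unit vector $e(h)$.

## 5 A Characterization of the Quasi-Likelihood

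Decision rules for regular losses respond only to weak convergence of posteriors. The diffuse limit in AM is stronger, since it holds at each $\theta$ separately. It also has an invariance property: the limiting likelihood at $\theta$ depends only on $g(\theta)$. We now show that these two properties together are restrictive.

Let $y_\theta=\Sigma(\theta,\theta)^{-1/2}g(\theta)$. We consider quasi-likelihoods $\exp\{-\rho_\theta(y_\theta)\}$, where each $\rho_\theta:\mathbb R^k\to\mathbb R$ is continuous and even. Evenness means that the sign convention for the moments is immaterial.

**Theorem 6.** *Fix $\theta_0\in\Theta$ and let $R_\theta=\operatorname{Cov}(y_{\theta_0},y_\theta)$. Suppose that $R_\theta$ and the covariance matrix of $(y_{\theta_0}',y_\theta')'$ are nonsingular for all $\theta\ne\theta_0$. Suppose also that the matrices $R_\theta R_\theta'$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^k$. Then for continuous, even $\rho_\theta$ the following are equivalent.*

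*(i) For each $\theta\neq\theta_0$ there is a sequence of priors, with structural parameter confined to $\{\theta_0,\theta\}$, whose posterior odds on $\theta$ converge almost everywhere to $\exp\{\rho_{\theta_0}(y_{\theta_0})-\rho_\theta(y_\theta)\}$.*

*(ii) There are constants $\omega\ge0$ and $c_\theta$ such that $\rho_\theta(y_\theta)=\frac\omega2Q(\theta)+c_\theta$ for all $\theta$.*

Under these conditions a GMM objective with weighting matrix $\Xi(\theta)$ satisfies (i) only if $\Xi(\theta)=\omega\Sigma(\theta,\theta)^{-1}$. The invariant subspace condition and the commutation step in the proof are adapted from Theorem 3 of AM, which concerns Gaussian nuisance priors that are independent of $\theta$. Theorem 6 requires neither Gaussianity nor independence. Its proof uses finite differences in the manner of the Darmois–Skitovich theorem (Kagan et al., 1973). See Courtade (2024) for a related characterization of Gaussian measures.

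## Appendix A: Proofs

Convergence in probability is metrizable and implies almost-everywhere convergence along a subsequence. We therefore take iterated limits in probability without further comment.

**Proof of Lemma 1.** Posterior expected loss has a unique minimizer, and all $P_m$ are equivalent. Each Bayes rule is thus unique up to null sets, and hence admissible.

By (1) and uniform continuity of $L$, every risk function is continuous on $\Gamma$. Let $\{\gamma_j\}$ be countable and dense in $\Gamma$. Let $\mathcal F_{jn}$ be the set of $s\in\mathcal S$ for which some rule has weakly lower risk everywhere, and risk lower by at least $1/n$ at $\gamma_j$. The inadmissible rules in $\mathcal S$ are $\bigcup_{j,n}\mathcal F_{jn}$, so it suffices to show that each $\mathcal F_{jn}$ is closed.

Let $s_r\in\mathcal F_{jn}$ converge to $s$, with improving rules $\tilde s_r$. The $\mathcal A$-valued rules form a bounded, closed, convex subset of $L_2(P_0)$. A subsequence of $\tilde s_r$ therefore converges weakly to a rule $\tilde s$. Risk at a fixed parameter value is convex and norm-continuous in the rule, hence weakly lower semicontinuous. Since the risk of $s_r$ converges pointwise to that of $s$, the rule $\tilde s$ shows that $s\in\mathcal F_{jn}$. $\square$

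**Proof of Theorem 1.** If $\overline{\mathcal B}=\mathcal S$, Lemma 1 shows that the admissible rules form a dense $G_\delta$. It remains to show that $\overline{\mathcal B}=\mathcal S$ whenever $\overline{\mathcal B}$ contains a ball around some rule $s_0$.

Suppose $s$ is Bayes for prior masses $p_i$ on $(\theta_i,m_i)$, and let $v\in\mathcal H$. By (1), $s(\cdot+v)$ is Bayes for masses proportional to $p_ie^{\langle m_i,v\rangle}$. Translation by $v$ is continuous on $\mathcal S$ because $P_v\ll P_0$. Hence $\overline{\mathcal B}$ is translation invariant.

Now take any $s\in\mathcal S$ and a unit vector $e\in\mathcal H$. Define $s_t(g)=s(g-te)$ if $\langle e,g\rangle>t/2$, and $s_t(g)=s_0(g)$ otherwise. Then $s_t\to s_0$ as $t\to\infty$, so $s_t\in\overline{\mathcal B}$ for large $t$. The translate $s_t(\cdot+te)$ equals $s$ on $\{\langle e,g\rangle>-t/2\}$, and so converges to $s$. Thus $s\in\overline{\mathcal B}$. $\square$

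**Lemma 2.** *Every measurable map from the data to a separable metric space is a limit in probability of maps that are constant on the Voronoi cells of finitely many elements of $\mathcal H$.*

**Proof of Lemma 2.** For an orthonormal basis $\{e_j\}$ of $\mathcal H$, the coordinates $\langle e_j,g\rangle$ generate the $\sigma$-field of $g$ up to null sets. Take as sites the vectors $\sum_{j\le n}x_je_j$ with each $x_j$ in $\{(i+\frac12)2^{-n}:-n2^n\le i<n2^n\}$, truncating the sum if $\dim\mathcal H<n$. Their cells are products of intervals with dyadic or infinite endpoints. Up to null sets these partitions are nested and generate the $\sigma$-field, so every event is approximated in probability by unions of cells. The claim follows because finite-valued maps are dense. $\square$

The next lemma underlies our negative results. For a finite-dimensional subspace $F\subset\mathcal H$, write $m_F$ for the projection of $m$ onto $F$.

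**Lemma 3.** *Let $F\ne\{0\}$ be finite-dimensional, and let $B_1,\dots,B_n$, $n\ge2$, be disjoint Borel subsets of $\Theta$. Suppose there are closed cones $K_j\subset F$ with $\bigcap_jK_j=\{0\}$, such that $m_F\in K_j$ whenever $m\in\mathcal H$ has a zero in $B_j$. Then there is a measurable map $J$ from the data to $\{1,\dots,n\}$ such that under no sequence of priors does the posterior probability of $B_{J(g)}$ converge to one in probability.*

**Proof of Lemma 3.** We first cover each $K_j$ by finitely many cones, with the following separation property. Whenever one cone is selected from each cover, there are two selected cones $C,C'$, from different covers, and a nonempty open cone $Z\subset F$ such that
$$\langle c,z\rangle\ge0\ge\langle c',z\rangle\quad\text{for all }c\in C,\ c'\in C',\ z\in Z.\tag{4}$$

Suppose no $K_j$ equals $\{0\}$. By compactness there is $\delta>0$ such that any choice of unit vectors $c_j\in K_j$ includes two at distance at least $\delta$. Cover each $K_j$ by the cones over finitely many closed spherical caps of radius $\delta/4$ centered in $K_j$. If two centers satisfy $\|c_j-c_{j'}\|\ge\delta$, then $z=c_j-c_{j'}$ has $\langle c_j,z\rangle=\|z\|^2/2=-\langle c_{j'},z\rangle$. The inequalities in (4) are therefore strict on the two caps, and persist on an open cone around $z$. If instead some $K_j$ equals $\{0\}$, cover it by $\{0\}$ and use caps of radius $1/4$ for the nonzero cones. Then (4) holds with $C=\{0\}$ and any other selected cone as $C'$.

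Let $N$ bound the number of cones in each cover, and set $\eta=1/(2N+1)$. Let $x\in F$ collect the coordinates of $g$ in $F$. Under $P_0$ it has the standard normal distribution $\Phi$ and is independent of the remaining coordinates. Define $J_r=1+(\lfloor rx_1\rfloor\bmod n)$.

If the lemma fails, then for each $r$ there is a prior under which the posterior probability of $B_{J_r}$ is at least $1-\eta$, except on an event of probability at most $1/r$. By Fubini's theorem we can fix the remaining coordinates so that this exceptional event has $\Phi$-probability at most $1/r$. By (1), the posterior $\Pi_r(\cdot|x)$ is then proportional to $e^{\langle m_F,x\rangle}$ times a measure on $\Gamma$ that does not depend on $x$.

For a cone $C$ in the cover of $K_j$, define $U_{jC}=\{(\theta,m)\in\Gamma:\theta\in B_j,\ m_F\in C\}$ and
$$E^r_{jC}=\{x:\ \Pi_r(\theta\in B_j|x)\ge1-\eta,\ \ \Pi_r(U_{jC}|x)\ge2\eta\}.$$
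Since $(1-\eta)/N=2\eta$, the union $\bigcup_CE^r_{jC}$ contains $\{J_r=j\}$ up to probability $1/r$. Along a subsequence, the indicators of the sets $E^r_{jC}$ converge weakly in $L_2(\Phi)$ to functions $f_{jC}\ge0$. The indicator of $\{J_r=j\}$ converges weakly to $1/n$, so $\sum_Cf_{jC}\ge1/n$ almost everywhere for each $j$.

We can therefore select one cone from each cover so that all the corresponding $f_{jC}$ are positive on a bounded set $G$ of positive measure. Let $(j,C)$, $(j',C')$ and $Z$ satisfy (4), and abbreviate $U=U_{jC}$ and $U'=U_{j'C'}$.

Suppose $x\in E^r_{jC}$, $x'\in E^r_{j'C'}$ and $x'-x\in Z$. By (4), moving from $x$ to $x'$ weakly raises the unnormalized posterior mass of $U$ and weakly lowers that of $U'$. Since $B_j$ and $B_{j'}$ are disjoint,
$$4\eta^2\le\Pi_r(U|x)\,\Pi_r(U'|x')\le\Pi_r(U|x')\,\Pi_r(U'|x)\le\eta^2.$$
Hence no such pair $(x,x')$ exists.

The indicators of $E^r_{jC}\times E^r_{j'C'}$ converge weakly in $L_2(\Phi\otimes\Phi)$ to $f_{jC}(x)f_{j'C'}(x')$, as one checks on product functions. It follows that
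$$\iint\mathbb I\{x'-x\in Z\}\,f_{jC}(x)f_{j'C'}(x')\,d\Phi(x)\,d\Phi(x')=0.$$
However, the Lebesgue measure of $G\cap(G-z)$ is continuous in $z$ and positive at zero, and $Z$ meets every neighborhood of zero in a nonempty open set. The integral is thus positive, a contradiction. $\square$

**Proof of Theorem 2.** The covariance matrix of $g(\theta_1),\dots,g(\theta_n)$ is the Gram matrix of the columns of the $\Sigma(\cdot,\theta_i)$. It is nonsingular exactly when the spaces $V_{\theta_i}$ are linearly independent. Consequently (i) is equivalent to the following condition:

> (N) For every nonempty open $B\subset\Theta$ and every finite-dimensional $F\subset\mathcal H$, some $\theta\in B$ has $V_\theta\cap F=\{0\}$.

Indeed, (N) lets us choose the points in Definition 1 one at a time. If (N) fails for $(B,F)$, then the spaces $V_\theta$ at any $\dim F+1$ points of $B$ are linearly dependent.

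*(i) implies (ii).* By Lemma 2 and weak density of finitely supported distributions, we may assume that $q(\cdot|g)$ puts mass $q_{il}$ on finitely many points $t_{il}$ when $g\in D_i$. Using (N), successively choose points $\theta_{il}$ within $\varepsilon$ of $t_{il}$ whose spaces $V_{\theta_{il}}$ are linearly independent. The equations $u(\theta_{il})=-Kw_i(\theta_{il})$ have a solution in the sum of these spaces, since the Gram matrix is nonsingular. The prior described in Section 3.1 then has posterior (2). Let $K\to\infty$ and then $\varepsilon\to0$.

*(ii) implies (iii).* Every finite-valued rule in $\mathcal S$ equals $a(q(\cdot|g))$ for some finite-valued $q$. By (ii) and continuity of $a(\cdot)$ it lies in $\overline{\mathcal B}$. Such rules are dense, so case (a) of Theorem 1 holds.

It remains to prove the last statement of the theorem when (i) fails, which also shows that (iii) implies (i). Let (N) fail for $(B,F_0)$, and set $W_\theta=V_\theta\cap F_0$. This is the kernel of a linear map on $F_0$ that depends continuously on $\theta$. The set $B'\subset B$ on which $\dim W_\theta$ attains its minimum over $B$ is therefore open. On $B'$, the space $W_\theta$ is nonzero and varies continuously.

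Let $F$ be the span of $\{W_\theta:\theta\in B'\}$, and choose distinct $\theta_1,\dots,\theta_n\in B'$ with $\sum_jW_{\theta_j}=F$. Let $B_j\subset B'$ be disjoint closed balls of radius $\varepsilon$ around these points, and define
$$K_j=\{v\in F: v\perp W_\theta\text{ for some }\theta\in B_j\}.$$
These cones are closed, and $m_F\in K_j$ whenever $m$ has a zero in $B_j$. Their intersection is $\{0\}$ for small $\varepsilon$. Otherwise a limit of unit vectors in $F$ would be orthogonal to every $W_{\theta_j}$. If $n=1$, add any other point $\theta_2$, with a disjoint ball $B_2$ and $K_2=F$.

Take $J$ from Lemma 3. The rule $r(\theta_{J(g)})$ lies in $\mathcal S$. If posterior means of $r(\theta)$ converged to it, the posterior means of $\|\theta-\theta_{J(g)}\|^2$ would converge to zero, contradicting Lemma 3. Hence $\overline{\mathcal B}\ne\mathcal S$, and case (b) of Theorem 1 holds. $\square$

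**Proof of Corollary 1.** (a) By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E_m\|s-\tilde s\|\le e^{\|m\|^2/2}\left(\mathbb E_0\|s-\tilde s\|^2\right)^{1/2}.$$
The claim follows from $\overline{\mathcal B}=\mathcal S$, Lemma 1, and uniform continuity of $L$.

(b) Let $\Pi$ be a finitely supported prior that satisfies (a) with $\varepsilon/2$, and use $(1-\eta)\Pi+\eta\Pi^\circ$. As $\eta\to0$ its Bayes rule converges to that of $\Pi$, so (a) holds for small $\eta$. Let $f$ and $f^\circ$ be the marginal densities of $g$ under $\Pi$ and $\Pi^\circ$ relative to $P_0$. The total variation distance in question is at most $f/(\eta f^\circ)$.

Write $g=tm+G$ with $G\sim P_0$. Since $\Pi$ has finite support, $f(tm+G)\le e^{ct}f(G)$ for some $c$ and all $t\ge0$. For large $M'$, the set $U$ of $(\theta',m')\in\Gamma$ with $\langle m',m\rangle>c+C$ and $\|m'\|<M'$ is open and nonempty. Let $\bar m$ be the mean of $m'$ under $\Pi^\circ(\cdot|U)$. Jensen's inequality gives
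$$f^\circ(tm+G)\ge e^{(c+C)t}\,\Pi^\circ(U)\exp\{\langle\bar m,G\rangle-M'^2/2\}.$$
The claim follows because $f(G)e^{-\langle\bar m,G\rangle}$ is integrable.

(c) Let $U$ be an open set of sample paths with $P_0(U)>0$, and let $O\subset\mathcal A^*$ be nonempty and relatively open. The set of $s$ with $P_0(g\in U,\ s(g)\in O)>0$ is open. It is also dense, since we may alter any rule on a small subset of $U$. Letting $U$ and $O$ range over countable bases, a generic rule lies in all these sets and is admissible. No version of such a rule is continuous at a point of the support of $P_0$. $\square$

**Proof of Theorem 3.** (a) Apply Lemma 3 with $F=\mathcal H$, $B_1=[0,\varepsilon]$ and $B_2=[1-\varepsilon,1]$, where $K_j$ is the closed cone of functions with a zero in $B_j$. By compactness of the unit sphere, $K_1\cap K_2=\{0\}$ for small $\varepsilon$. If posterior means converged to the estimator $J(g)-1$, Markov's inequality would contradict Lemma 3. Hence case (b) of Theorem 1 holds.

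(b) The curve $v(\theta)=\Sigma(\cdot,\theta)$ is continuously differentiable in $\mathcal H$ on $(0,1)$. The Gram determinant $d(\theta,t)$ of $v(\theta),\dot v(\theta),v(t)$ is analytic. Suppose it were identically zero. Then either $v$ and $\dot v$ are collinear everywhere, so that $\dim\mathcal H=1$, or all $v(t)$ lie in one plane, so that $\dim\mathcal H=2$. Both are excluded, so $d(\theta,t)d(t,\theta)\ne0$ on a dense set.

Choose such a pair with $\theta<\varepsilon$ and $t>1-\varepsilon$. Neither $\dot v(\theta)$ nor $\dot v(t)$ lies in the span of $v(\theta)$ and $v(t)$. Some $u\in\mathcal H$ is therefore orthogonal to this span but to neither derivative. This $u$ changes sign at both points.

By Lemma 2 it suffices to approximate an estimator equal to a constant $s_i$ on each cell $D_i$. Given $K$, for large $N$ each $m_i=Nu+Kw_i$ has zeros $\theta_{i0}<\varepsilon$ and $\theta_{i1}>1-\varepsilon$. Use the prior that leads to (2), with $q_{i0}=1-s_i$ and $q_{i1}=s_i$. Its posterior mean converges to the target as $K\to\infty$ and $\varepsilon\to0$. Thus $\overline{\mathcal B}=\mathcal S$, and Theorem 1 applies. $\square$

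The next lemma supplies the priors for Section 4. Call sites $w_1,\dots,w_n\in\mathcal H_\mu$ *separated* if $w_i(\theta)\ne w_j(\theta)$ for $\pi$-almost every $\theta$ whenever $i\ne j$. The cells $D_i$ of sites in $\mathcal H_\mu$ depend only on $h$.

**Lemma 4.** *Under Assumption 1, any finite collection of sites in $\mathcal H_\mu$ is a limit of separated collections. Further, let $w_1,\dots,w_n$ be separated, let $S_{il}$ be finitely many disjoint Borel subsets of $\Theta$, and let $a_{il}\in\mathbb R^k$. Then there are finitely supported priors $\Lambda_K$ on $\mathcal H_\mu$ such that, for almost every $h\in D_i$ and every $\xi$,*
$$\ell^*_K\to\sum_l\mathbb I_{S_{il}}\exp\left\{a_{il}'\xi-\tfrac12\|a_{il}\|^2\right\}\quad\text{in }L_1(\pi).$$

**Proof of Lemma 4.** Let $L_0$ be the space of measurable functions from $\Theta$ to $\mathbb R^k$, under convergence in $\pi$-measure. We first show that $\mathcal H_\mu$ is dense in $L_0$.

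A function orthogonal to $\mathcal H$ in $L_2(\pi)$ lies in the kernel of the operator in Assumption 1. Hence $\mathcal H$ is dense in $L_2(\pi)$, and so in $L_0$. Let $Y$ be the closure of $\mathcal H_\mu$ in $L_0$. The sum of $Y$ and the span of the columns of $\psi$ is closed and contains $\mathcal H$, so $L_0/Y$ is finite-dimensional. If $Y\neq L_0$, there is thus a nonzero continuous linear functional on $L_0$.

But $\pi$ is nonatomic, so every function is the average of $N$ functions supported on sets of measure $1/N$. The convex hull of any neighborhood of zero is therefore $L_0$, and no such functional exists. Hence $Y=L_0$.

In particular, for $\pi$-almost every $\theta$, some element of an orthonormal basis $\{e_r\}$ of $\mathcal H_\mu$ is nonzero at $\theta$. Add $\varepsilon\sum_r2^{-r}N_{ir}e_r$ to $w_i$, where the $N_{ir}$ are independent standard normal variables. By Fubini's theorem the resulting sites are almost surely separated. This proves the first claim.

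For the second, define $f_K=-Kw_i-\psi a_{il}$ on $S_{il}$. Elsewhere set $f_K=K^2b$ for a fixed nonzero $b\in\mathbb R^k$. Choose $u_K\in\mathcal H_\mu$ with $u_K-f_K\to0$ in $\pi$-measure, and let $\mu_{iK}=u_K+Kw_i$.

Then $\nu(\cdot,\mu_{iK})\to a_{il}$ in measure on $S_{il}$. Outside $\bigcup_lS_{il}$, $\|\nu(\cdot,\mu_{iK})\|\to\infty$ in measure, by separation and the choice of $f_K$. The integrand in (3) is bounded by $\exp\{\|\xi\|^2/2\}$ and tends to zero as $\|\nu\|\to\infty$. Evaluated at $\mu_{iK}$, it therefore converges in $L_1(\pi)$ to the stated limit.

Finally, let $\Lambda_K$ give $\mu_{iK}$ mass proportional to $\exp\{\frac12\|\mu_{iK}\|^2-\frac K2\|w_i\|^2\}$. As in (2), $\Lambda_K(\mu_{iK}|h)\to1$ on $D_i$. $\square$

**Proof of Theorem 4.** Use the grids in the proof of Lemma 2, with a basis that starts with the columns of $\psi$. Their cells are products of cells $D_i$ for $h$ and Voronoi cells for $\xi$, the latter with sites $x_j\in\mathbb R^k$. We may thus assume that on the $(i,j)$-th product cell, $q(\cdot|g)$ puts mass $q_{ijl}$ on finitely many points $t_{ijl}$. Cells change continuously in probability with their sites, so by Lemma 4 we may also assume that the $w_i$ are separated.

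Fix $N$ and $\varepsilon$. Since $\pi$ is nonatomic with full support, for small $\kappa>0$ there are disjoint sets $S_{ijl}$ within $\varepsilon$ of $t_{ijl}$ such that
$$\pi(S_{ijl})=\kappa\,q_{ijl}\exp\left\{\tfrac12(N^2-N)\|x_j\|^2\right\}.$$
Apply Lemma 4 with $a_{ijl}=Nx_j$. On $D_i$ the posteriors converge in total variation to a distribution that gives $S_{ijl}$ mass proportional to $q_{ijl}\exp\{N(x_j'\xi-\frac12\|x_j\|^2)\}$. Letting $N\to\infty$ and $\varepsilon\to0$ proves the first claim. The second follows as in the proof that (ii) implies (iii) in Theorem 2. $\square$

**Proof of Theorem 5.** For finitely supported $\Lambda$, the statistic $T$ is convex and analytic in $\xi$. It is nonconstant, and hence continuously distributed, unless $\nu=0$ almost surely under $\pi\otimes\Lambda$. Every WAP-optimal test therefore lies in $\mathcal T$. The set $\mathcal T$ is closed. Indeed, if indicators of convex sets converge almost everywhere, the limit is the indicator of their lower limit, which is convex.

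For a continuously distributed function $f$ of $\xi\sim N(0,I_k)$, with distribution function $F_f$, let $\varphi_f=\mathbb I\{F_f(f)>1-\alpha\}$. If such functions $f_r$ converge pointwise to such an $f$, then $F_{f_r}\to F_f$ uniformly. It follows that $\varphi_{f_r}\to\varphi_f$ almost everywhere.

A test in $\mathcal T$ defines a measurable map from $h$ to a subset of $L_1(N(0,I_k))$. By Lemma 2 applied to $h$, and by Lemma 4, it suffices to approximate a test with a fixed convex acceptance region $C_i$ on each cell $D_i$ of a separated collection.

The boundary of $C_i$ is null, and its closure is a countable intersection of half-spaces. There is thus a function $f_i(\xi)=\max_l(a_{il}'\xi-b_{il})$, with finitely many $a_{il}\ne0$, such that $\{f_i\le0\}$ contains $C_i$ and has probability at most $1-\alpha+\varepsilon$. The acceptance region of $\varphi_{f_i}$ differs from $C_i$ by probability at most $2\varepsilon$.

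Next, let $T_{iN}=\sum_l\exp\{N(a_{il}'\xi-b_{il})\}$. Since $N^{-1}\log T_{iN}\to f_i$, we have $\varphi_{T_{iN}}\to\varphi_{f_i}$. Apply Lemma 4 with vectors $Na_{il}$ and disjoint sets of mass $\pi(S_{il})=\kappa\exp\{\frac12N^2\|a_{il}\|^2-Nb_{il}\}$, for small $\kappa$. The resulting statistics $T$ converge to $\kappa T_{iN}$ on $D_i$. Hence the WAP-optimal tests are dense in $\mathcal T$.

Now let $\varphi$ be WAP-optimal, and let $\tilde\varphi$ be a level-$\alpha$ test with weakly higher power at every alternative. Under Assumption 1, $\theta_0$ is not isolated. Any $m\perp V_{\theta_0}$ is thus the limit of its projections onto $V_\theta^\perp$ along a sequence $\theta\to\theta_0$ with $\theta\ne\theta_0$. By continuity of power, $\tilde\varphi$ is similar.

The functions $\exp\langle\mu,h\rangle$ span a dense subspace of the square-integrable functions of $h$. As in Andrews and Mikusheva (2016), similarity therefore implies $\mathbb E_0[\tilde\varphi|h]=\alpha$. The weighted average power of $\tilde\varphi$ equals $\mathbb E_0[f_\Lambda(h)T\tilde\varphi]$, where $f_\Lambda>0$ is the marginal density of $h$. Uniqueness in the Neyman–Pearson lemma, applied conditionally on $h$, gives $\tilde\varphi=\varphi$. Thus $\varphi$ is admissible.

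Finally, the level and power constraints are preserved under weak limits in $L_2(P_0)$. The proof of Lemma 1, with $\{\gamma_j\}$ dense in the alternative, then shows that the admissible tests form a $G_\delta$ subset of $\mathcal T$. $\square$

**Proof of Theorem 6.** Assume (i). Fix $\theta\ne\theta_0$, and write $R=R_\theta$, $(y_0,y)=(y_{\theta_0},y_\theta)$ and $(\rho_0,\rho)=(\rho_{\theta_0},\rho_\theta)$. For $b,c\in\mathbb R^k$, define
$$v=\Sigma(\cdot,\theta_0)\Sigma(\theta_0,\theta_0)^{-1/2}b,\qquad \tilde v=\Sigma(\cdot,\theta)\Sigma(\theta,\theta)^{-1/2}c.$$
Adding $v$ to $g$ moves $(y_0,y)$ by $(b,R'b)$, while adding $\tilde v$ moves it by $(Rc,c)$.

The log posterior odds under any prior take the form $D=\log f_\theta-\log f_{\theta_0}$, where $f_t$ integrates (1) over mean functions orthogonal to $V_t$. The function $f_{\theta_0}$ is unchanged by adding $v$, and $f_\theta$ is unchanged by adding $\tilde v$. The Cauchy–Schwarz inequality also gives $f_\theta(g+v)f_\theta(g-v)\ge f_\theta(g)^2$. Writing $\Delta$ for forward differences, we obtain
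$$\Delta_v\Delta_{\tilde v}D=0,\qquad D(g+v)+D(g-v)\ge2D(g)\tag{5}$$
almost everywhere. Translations by elements of $\mathcal H$ preserve null sets, so (5) passes to the limit $D=\rho_0(y_0)-\rho(y)$.

By continuity and joint nonsingularity, the first relation in (5) gives
$$\Delta_b\Delta_{Rc}\,\rho_0(y_0)=\Delta_{R'b}\Delta_c\,\rho(y)\quad\text{for all }(y_0,y)\in\mathbb R^{2k}.$$
Neither side can therefore depend on its argument. Since $R$ is nonsingular, all third differences of $\rho_0$ and $\rho$ are zero, so these continuous functions are polynomials of degree at most two. Evenness removes the linear terms.

Their Hessians $M_0$ and $M$ satisfy $M_0R=RM$. Hence $M_0RR'=RMR'$ is symmetric, and $M_0$ commutes with $RR'$. This holds for every $\theta$, so each eigenspace of $M_0$ is invariant under all $R_\theta R_\theta'$. It follows that $M_0=\omega I_k$, and then that $M=\omega I_k$. The second relation in (5) reads $\omega(\|b\|^2-\|R'b\|^2)\ge0$. Joint nonsingularity gives $\|R'b\|<\|b\|$ for $b\neq0$, so $\omega\ge0$.

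Conversely, assume (ii). Let $F=V_{\theta_0}+V_\theta$, and let $x$ collect the coordinates of $g$ in $F$. For $t\in\{\theta_0,\theta\}$, let $G_t$ be the $N(0,\omega I)$ distribution on $F\cap V_t^\perp$. Consider the prior that gives $(t,m)$ weight proportional to
$$\exp\{-c_t+\|m\|^2/2\}\,\mathbb I\{\|m\|\le r\}\,dG_t(m).$$
As $r\to\infty$, the unnormalized posterior mass of $t$ increases to $\exp\{-c_t+\frac\omega2(\|x\|^2-Q(t))\}$. The term $\|x\|^2$ cancels from the odds, which gives (i). $\square$
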